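\documentclass[journal,10pt]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{booktabs}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\I{\mathcal{I}}
\def\D{\mathcal{D}}

\begin{document}

\title{Selfish Caching without Mixed Request Loops:
A Counterexample and a Short Proof of a Corrected Existence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a selfish caching game, each node of a network fills its cache so as to minimize its own routing cost. The main theorem of Ma, Yeh, and Huang states that, for equal-sized items, a pure strategy Nash equilibrium (PSNE) exists and can be found in polynomial time whenever there is no mixed request loop, meaning no directed cycle of three or more edges that all carry requests. We show that this statement is false: a line with five nodes and three items can have no PSNE. We then give a short, self-contained proof of a corrected statement. Call a node a fork if it forwards requests to at least two neighbors. If there is no mixed request loop and every strongly connected component of the request graph has at most two forks, then a PSNE exists and can be found in polynomial time. Every other request graph with no mixed request loop carries a game with no PSNE. We also show that homogeneous requests and overlapping paths do not bound the price of anarchy in terms of the path length. Such a bound does hold if, in addition, there is a single server and each node uses a single path; for that case we improve the known bound by a shorter argument.
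\end{abstract}

\begin{IEEEkeywords}
Selfish caching, pure Nash equilibrium, monotone fixed point, price of anarchy.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{cache} placed in a network serves both its owner and the nodes whose requests pass through it. When the caches have different owners, the best content for one cache therefore depends on what the others hold, and the owners may never settle on a stable placement.

Ma, Yeh, and Huang \cite{MYH,MYHconf} model this situation as a game on a directed graph with fixed request paths. Their main result \cite[Thms.~2 and~3]{MYH} states that a pure strategy Nash equilibrium (PSNE) exists, and can be computed in polynomial time, if the network has no \emph{mixed request loop}. Their argument fills the caches one slot at a time and bounds the cascade of replacements that each insertion triggers.

Our aim was a simpler proof of that result, and it leads to two questions. \emph{First, does the absence of mixed request loops suffice for a PSNE? Second, if not, exactly which of these request graphs guarantee one?} The first answer is negative. Hence the theorem cannot be proved at the strength at which it is stated, and we prove a corrected version instead.

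The difficulty lies in edges that carry requests in both directions. The formal definition \cite[Def.~2]{MYH} permits them, since it requires a loop to have at least three nodes. The informal description in the abstract of \cite{MYH} mentions no length. We treat both readings.

Our results are as follows. The first three concern equal-sized items.
\begin{itemize}
\item \emph{Counterexample}: A game on a line of five nodes has no PSNE, although its costs are symmetric and all nodes have the same request rates (Theorem~\ref{thm:no}).
\item \emph{Acyclic Requests}: If loops of two nodes are excluded too, a PSNE is found in one pass, by a known ordering argument (Theorem~\ref{thm:dag}).
\item \emph{Exact Correction}: A request graph with no mixed request loop guarantees a PSNE if and only if each of its strongly connected components has at most two forks, i.e., nodes of out-degree at least two. In that case a PSNE can be found in polynomial time (Theorem~\ref{thm:main}). The proof uses an ordering of the nodes and one increasing sequence of sets. It needs no state graph and no count of cascades.
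\item \emph{Price of Anarchy (PoA)}: The path-length bound in \cite{MYH} for homogeneous requests and overlapping paths also fails (Lemma~\ref{lem:poa}). We replace it by a bound in terms of the number of paths through a node. We also shorten and strengthen the bounds of \cite{MYH} for $\alpha$-scalable games and for homogeneous, overlapping requests with one server and one path per node (Theorem~\ref{thm:poa}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} recalls the model. Section~\ref{sec:game} treats existence, Section~\ref{sec:poa} treats efficiency, and Section~\ref{sec:conclusion} concludes. The examples are verified in the text, and the other proofs are in the appendices.

\section{Related Work}\label{sec:related}

Two lines of work are relevant. One supplies the problem, and the other supplies our methods.

\textbf{Selfish Caching.}
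Chun \emph{et al.} \cite{Chun} study selfish replication without capacity limits. Goemans \emph{et al.} \cite{Goemans} study market sharing games, from which the algorithm of \cite{MYH} is taken. Gopalakrishnan \emph{et al.} \cite{CSR} compute equilibria in hierarchical networks where each request goes to the nearest copy. The closest work is \cite{MYH} itself. We use its model and its expression for the value of an item, but none of its theorems. We know of no earlier correction or alternative proof of its existence theorem.

\textbf{Congestion Games and Fixed Points.}
Southwell \emph{et al.} \cite[Thm.~2]{Southwell} obtain equilibria of congestion games on acyclic graphs by letting the players respond in topological order, and \cite[Alg.~2]{MYH} does the same for networks with one server. Our Theorem~\ref{thm:dag} is a direct application of this idea. Equilibria also exist in congestion games on trees \cite[Thm.~1]{Southwell}. There, each player picks one resource and only adjacent players interact, whereas a cache can affect a node several hops away.

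Our Lemma~\ref{lem:pair} on two nodes is a special case of the existence theorem of Ackermann \emph{et al.} \cite{ARV} for player-specific matroid congestion games, which extends that of Milchtaich \cite{Milchtaich}. We prove it directly, adapting the monotone fixed-point method that Adachi \cite{Adachi} and Fleiner \cite{Fleiner} use for stable matchings. Our efficiency bounds sum the equilibrium conditions over all players, as in Vetta \cite{Vetta} and in \cite{MYH}.

\section{System Model}\label{sec:model}

We follow \cite{MYH}. The network has a finite set $V$ of nodes joined by bidirectional edges, and a finite set $\I$ of items. Sending an item from $u$ to a neighbor $v$ costs $w_{uv}\geq0$. Item $i$ is stored permanently at a nonempty set $\D^i\subseteq V$ of designated servers.

\subsection{Caches and Requests}

Node $s$ caches a set $Z_s\subseteq\I$ with $|Z_s|\leq c_s$, where we may assume $c_s\leq|\I|$. We write $Z=(Z_s,Z_{-s})$ for the profile of all caches.

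Node $s$ requests item $i$ at rate $\lambda_{(s,i)}\geq0$. The request follows a fixed simple path $p^{(s,i)}$ that starts at $s$ and whose last node is its only node in $\D^i$. The nodes other than the first and the last are \emph{intermediate}. The first node on the path that holds $i$ sends it back along the path, and $s$ pays for the edges that the item crosses.

\subsection{Caching Gains}

The \emph{caching gain} $g_s(Z)$ is the amount by which $Z$ reduces the rate-weighted cost of $s$, compared with empty caches everywhere. The \emph{value} $q_{si}(Z_{-s})$ of item $i$ to node $s$ is $\lambda_{(s,i)}$ times the cost of fetching $i$ when $s$ does not cache it. Thus
\begin{equation}\label{eq:gain}
\textstyle g_s(Z)=g_s(\emptyset,Z_{-s})+\sum_{i\in Z_s}q_{si}(Z_{-s}).
\end{equation}
Two facts follow from the definitions.
\begin{itemize}
\item[(F1)] The value $q_{si}$ depends only on which intermediate nodes of $p^{(s,i)}$ cache $i$, and it does not increase when more of them do.
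\item[(F2)] Node $s$ maximizes its gain by caching $c_s$ items of largest value. If at least $c_s$ values are positive, every maximizer has this form.
\end{itemize}

\section{Selfish Caching Game}\label{sec:game}

We first define the game and refute the original statement. We then give the corrected statement and its algorithm.

\subsection{Game Modeling}

The players are the nodes. Node $s$ chooses $Z_s$ and receives $g_s(Z)$. A \emph{PSNE} is a profile in which every $Z_s$ is a best response, i.e., maximizes $g_s(\cdot,Z_{-s})$.

\begin{definition}[Request Graph]
The request graph has vertex set $V$, and an arc $(u,v)$ whenever $v$ immediately follows $u$ on the path of a request with positive rate. A mixed request loop is a simple directed cycle of this graph with at least three nodes.
\end{definition}

An item requested at rate zero has value zero, so we ignore such requests in this section. Counting their paths in the request graph would change none of our results.

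\subsection{A Line Network with No PSNE}

\begin{theorem}\label{thm:no}
There is a selfish caching game with no mixed request loop and no PSNE. It has five nodes, three equal-sized items, one server per item, symmetric edge costs, and the same request rates at all nodes.
\end{theorem}

\begin{proof}
Take the line
\[
1\overset{3}{\longleftrightarrow}2\overset{2}{\longleftrightarrow}3
\overset{3}{\longleftrightarrow}4\overset{6}{\longleftrightarrow}5,
\]
with costs shown above the edges. A line has unique paths and no simple cycle on three or more nodes. The items $\ell$, $r$, $m$ have servers $1$, $5$, $4$ and rates $1$, $1$, $2$, respectively. Node 2 has capacity two, and the other nodes have capacity one.

Suppose that $Z$ is a PSNE. Node 3 values $m$ at $6$ and $\ell$ at no more than $5$, so $\ell\notin Z_3$. The values are then as follows.
\begin{center}
\begin{tabular}{clll}
\toprule
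Node & Item $\ell$ & Item $r$ & Item $m$\\
\midrule
2 & $3$ & $2$ if $r\in Z_3$, & $\geq4$\\
  &     & $\geq5$ otherwise & \\[2pt]
3 & $\leq5$ & $3$ if $r\in Z_4$, & $6$\\
  &     & $9$ otherwise & \\[2pt]
4 & $5$ if $\ell\in Z_2$, & $6$ & $0$\\
  & $8$ otherwise & & \\
\bottomrule
\end{tabular}
\end{center}
Applying (F2) to nodes 2, 4, and 3 in turn gives
\[
r\in Z_3\iff \ell\in Z_2\iff r\in Z_4\iff r\notin Z_3,
\]
a contradiction.
\end{proof}

Theorem~\ref{thm:no} refutes \cite[Thms.~2 and~3]{MYH}. The argument in \cite[App.~B]{MYH} asserts that a node which adds an item keeps it throughout the ensuing replacements. To see this step fail, start from $Z_2=\{m,r\}$, $Z_3=\emptyset$, $Z_4=\{\ell\}$, where none of these nodes gains from a replacement. Node 3 adds $r$. Then node 2 replaces $r$ by $\ell$, node 4 replaces $\ell$ by $r$, and node 3 gives up $r$. Node 2 influences node 4 across node 3, so influence runs around a triangle even though the requests do not.

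\subsection{Existence of a PSNE}

We begin with the reading in which loops of two nodes are also forbidden.

\begin{theorem}\label{thm:dag}
If the items have equal sizes and the request graph has no directed cycle of any length, then a PSNE is obtained by computing one best response per node.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:dag}.
\end{proof}

This construction is a run of \cite[Alg.~1]{MYH}, for a suitable order of the nodes, with $\sum_s c_s\leq|V||\I|$ insertions and no replacement. We make no claim about other runs of that algorithm.

To allow edges that are used in both directions, we need to settle two nodes at once.

\begin{lemma}\label{lem:pair}
In any selfish caching game with equal-sized items, fix the caches of all nodes except $u$ and $v$. Then $u$ and $v$ have strategies that are best responses to each other.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:pair}.
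\end{proof}

\begin{definition}[Fork]
A fork of a directed graph is a node with at least two out-neighbors. A component means a strongly connected component.
\end{definition}

The out-neighbors of a fork need not lie in its own component. In Theorem~\ref{thm:no}, the line is one component, with forks 2, 3, and 4. Our main theorem says that three forks in one component are the only obstruction.

\begin{theorem}\label{thm:main}
Let $R$ be a directed graph with no self-loop and no simple directed cycle on three or more nodes. Consider the games with equal-sized items whose request graph is $R$.
\begin{enumerate}
\item[(a)] If every component of $R$ has at most two forks, then each of these games has a PSNE, which can be found with $O\big(|V||\I|(|V|+|\I|)\big)$ arithmetic operations and comparisons.
\item[(b)] Otherwise, at least one of these games has no PSNE.
\end{enumerate}
\end{theorem}

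\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Part (a) puts no further restriction on the rates, costs, capacities, servers, or paths. By part (b), no weaker condition on the request graph alone can repair \cite[Thm.~2]{MYH}. Particular games outside part (a) may still have a PSNE.

\subsection{Polynomial-Time Algorithm}

Algorithm~\ref{alg} computes the PSNE of Theorem~\ref{thm:main}(a). It uses the following notation for two nodes $u$ and $v$, with all other caches fixed. For any $S\subseteq\I$, even one larger than $c_v$, let $A(S)$ be the set of the $c_u$ items most valuable to $u$ when $v$ caches $S$. Similarly, for any $T\subseteq\I$, let $B(T)$ be the set of the $c_v$ items most valuable to $v$ when $u$ caches $T$. Ties are broken by a fixed order on $\I$.

\begin{algorithm}[t]
\small
List the components of the request graph, each after all others that it can reach\;
\ForEach{component $C$ in this order}{
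\eIf{$C$ has two forks $u$ and $v$}{
$S\gets\emptyset$\;
\Repeat{$S$ is unchanged}{
$T\gets S\cup A(S)$; $S\gets T\cap B(T)$\;}
$Z_u\gets A(S)$; $Z_v\gets B(T)$\;
}{
Give the fork of $C$, if any, a best response\;
}
Give every other node of $C$ a best response\;
}
\caption{Find a PSNE (no mixed request loop, at most two forks per component)}
\label{alg}
\end{algorithm}

\section{Price of Anarchy}\label{sec:poa}

The social welfare is $G(Z)=\sum_s g_s(Z)$. The PoA is the welfare of the worst PSNE divided by the optimal welfare. We use three properties from \cite{MYH}.
\begin{itemize}
\item \emph{Homogeneous requests}: $\lambda_{(s,i)}$ does not depend on $s$.
\item \emph{Path overlap}: if $s$ lies on $p^{(v,i)}$, then $p^{(s,i)}$ is the part of $p^{(v,i)}$ from $s$ onward.
\item \emph{Cloud property}: one node is the only server of all items, and each node $v$ uses one path $p^v$ for all items.
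\end{itemize}
Let $P$ be the largest number of edges on a request path.

\subsection{An Example with Short Paths and Poor PoA}

According to \cite[Thms.~4--6]{MYH}, homogeneous requests, path overlap, and the absence of mixed request loops imply $\mathrm{PoA}\geq1/(1+P)$. The next example rules this out under either reading of a loop.

\begin{lemma}\label{lem:poa}
For every $n\geq1$ there is a game with equal-sized items, homogeneous requests, path overlap, an acyclic request graph, and $P=2$, whose PoA is at most $4/(n+3)$.
\end{lemma}

\begin{proof}
Take a server $t$ of all items, a hub $h$ of capacity $n$, and $n$ clients of capacity one. All edges have cost one. There are $n$ items of rate $1$ and $n$ items of rate $2$. The hub always uses the path $(h,t)$. A client $v$ uses $(v,h,t)$ for the items of rate $1$, and $(v,t)$ for the others.

In a PSNE, the hub caches the items of rate $2$ and gains $2n$. Every item then has value $2$ to every client, and the welfare is $4n$. Now let the hub cache the items of rate $1$, and let each client cache an item of rate $2$. The welfare becomes $n+n(n+2)=n(n+3)$.
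\end{proof}

The faulty step is in \cite[App.~C]{MYH}, which bounds the number of paths through a node by $P$. That number is a separate parameter:
\[
\mu=\max_{i\in\I,\ s\notin\D^i}\big|\{v\in V: s\in p^{(v,i)}\}\big|.
\]

\subsection{Bounds on PoA}

In this subsection, items may have unequal sizes. As in \cite{MYH}, sizes affect only which sets fit in a cache. For $\beta\geq1$, a profile $Z$ is a \emph{$\beta$-approximate PSNE} if $g_s(Y_s,Z_{-s})\leq\beta g_s(Z)$ for all $s$ and all feasible $Y_s$.

\begin{theorem}\label{thm:poa}
Let $Z$ be a $\beta$-approximate PSNE and $Y$ any feasible profile. Then $G(Y)\leq\alpha\beta\,G(Z)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\alpha>0$ satisfies $G(X)-G(\emptyset,X_{-s})\leq\alpha\,g_s(X)$ for all $s$ and all feasible $X$;
\item[(b)] requests are homogeneous, paths overlap, and $\alpha=\mu$;
\item[(c)] requests are homogeneous, paths overlap, the cloud property holds, and $\alpha=P$.
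\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:poa}.
\end{proof}

The hypothesis of (a) is part of the definition of an $\alpha$-scalable valid utility game \cite[Def.~5]{MYH}. For such games, (a) improves the bound $1/(1+\alpha)$ of \cite[Thm.~5]{MYH} to $1/\alpha$. Case (b) gives $\mathrm{PoA}\geq1/\mu$, which is tight within a factor of four, since $\mu=n+1$ in Lemma~\ref{lem:poa}. Case (c) has the hypotheses of \cite[Thm.~9]{MYH} and improves its bound from $1/(1+P\beta)$ to $1/(P\beta)$.

\section{Conclusion}\label{sec:conclusion}

Excluding request loops of three or more nodes does not guarantee a PSNE. For equal-sized items, a request graph without such loops guarantees one exactly when each component has at most two forks, and then the nodes can be settled one or two at a time. It remains open which natural conditions on rates and capacities restore existence when a component has more forks.

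\appendices

\section{Proof of Theorem \ref{thm:dag}}\label{app:dag}

Order the nodes so that each comes after all others that it can reach in the request graph. In this order, let each node $s$ cache its $c_s$ most valuable items. By (F1), later choices do not change the values of $s$. By (F2), the final profile is a PSNE. \hfill$\square$

\section{Proof of Lemma \ref{lem:pair}}\label{app:pair}

Let $A(\cdot)$ and $B(\cdot)$ be as in Section~\ref{sec:game}-D. If $S\subseteq S'$, then an item of $A(S)$ outside $S'\setminus S$ belongs to $A(S')$: by (F1), its value is unchanged and no value rises. The same holds for $B$. Hence both maps
\[
S\mapsto S\cup A(S),\qquad T\mapsto T\cap B(T)
\]
preserve inclusion. Apply them alternately, starting from $S=\emptyset$. The successive sets $S$ increase, so within $|\I|+1$ rounds we reach sets with
\[
T=S\cup A(S),\qquad S=T\cap B(T).
\]
Put $Z_u=A(S)$ and $Z_v=B(T)$. The two equations give
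\[
Z_u\cap Z_v\subseteq S\subseteq Z_v,\qquad
Z_u\subseteq T\subseteq Z_u\cup Z_v.
\]
By the first chain, changing the cache of $v$ from $S$ to $Z_v$ only adds items outside $Z_u$. For $u$, this can only lower values outside $Z_u$, so $Z_u$ remains a best response. By the second chain, changing the cache of $u$ from $T$ to $Z_u$ only removes items of $Z_v$. For $v$, this can only raise values inside $Z_v$, so $Z_v$ remains a best response. \hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

An arc inside a component lies on a simple directed cycle, which by hypothesis has two nodes. So \emph{the reverse of an arc inside a component is also an arc}.

\emph{Part (a).}
Let $v$ be an intermediate node of a request of $s$, so that $s$ can reach $v$. If $v$ is in the component of $s$, then so is its predecessor on the path. In that case $v$ has arcs to both its predecessor and its successor, and is a fork. By (F1), the values of $s$ therefore depend only on the forks of its own component and on the components listed earlier in Algorithm~\ref{alg}.

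The algorithm settles the forks of each component first, using Lemma~\ref{lem:pair} if there are two, and then the other nodes. Each node plays a best response when it is settled, and no later choice changes its values. The result is a PSNE.

Building the request graph and ordering its components takes $O(|V|^2|\I|)$ operations. So does computing all values, since each node needs at most two values per item. Each pair of forks takes at most $|\I|+1$ rounds, and a round takes $O(|\I|)$ operations by linear-time selection. This gives the stated bound.

\emph{Part (b).}
Let a component $C$ have at least three forks. Every interior node of a simple path in $C$ is a fork, so the forks of $C$ induce a connected subgraph. This subgraph contains a path on three nodes, with arcs in both directions. Call them $2$, $3$, $4$, in this order. As forks, nodes 2 and 4 have out-neighbors other than node 3; choose one for each and call them $1$ and $5$, respectively. Neither lies in $\{2,3,4\}$, because an arc between nodes 2 and 4 would close a cycle on three nodes. Nodes 1 and 5 may coincide, which affects nothing below.

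Give nodes 2, 3, 4 the requests, paths, and capacities of Theorem~\ref{thm:no}, and give the four edges of that example the same costs. Node 4 serves $m$, and every node outside $\{2,3,4\}$ serves $\ell$, $r$, and $m$. Set all other costs and capacities to one. Finally, for each arc $(u,v)$ of $R$, add an item that is served by all nodes except $u$, and that $u$ requests along $(u,v)$ at rate $1/6$. The request graph is now exactly $R$.

Every added item has value at most $1$, while each of nodes 2, 3, 4 can always fill its cache with items of value at least $3$. In a PSNE these nodes would cache no added item. Their values for $\ell$, $r$, $m$ are those of Theorem~\ref{thm:no}, and the same contradiction follows. \hfill$\square$

\section{Proof of Theorem \ref{thm:poa}}\label{app:poa}

Let $Y^s$ be the profile in which $s$ caches $Y_s$ and all other caches are empty. For all nodes $v$ and $s$,
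\begin{align}
g_v(Y)&\leq\textstyle\sum_{u\in V}g_v(Y^u),\label{eq:sub}\\
g_s(Y^s)&\leq g_s(Y_s,Z_{-s})\leq\beta g_s(Z).\label{eq:dev}
\end{align}
Here \eqref{eq:sub} holds because the first copy on a request path yields the whole saving by itself. In \eqref{eq:dev} we use that additional copies never reduce a gain, and then the equilibrium condition.

In case (a), taking $X=Y^s$ gives $G(Y^s)\leq\alpha g_s(Y^s)$. The same inequality holds in case (b). Indeed, under $Y^s$, a copy of $i$ at $s\notin\D^i$ benefits at most $\mu$ nodes, each by the same amount as it benefits $s$, and a copy at $s\in\D^i$ benefits nobody. In both cases, \eqref{eq:sub} and \eqref{eq:dev} give
\[
\textstyle G(Y)\leq\sum_s G(Y^s)\leq\alpha\sum_s g_s(Y^s)\leq\alpha\beta\,G(Z).
\]

In case (c), fix $v$. We have $g_v(Y^s)=0$ unless $s$ is one of the at most $P$ nodes of $p^v$ other than the server. For each such $s$, the path $p^s$ is a final segment of $p^v$ and the rates agree. Hence $g_v(Y^s)=g_s(Y^s)$. Moreover $g_s(Z)\leq g_v(Z)$, since every edge saved for a request of $s$ is also saved for the request of $v$ for the same item. Now \eqref{eq:sub} and \eqref{eq:dev} give $g_v(Y)\leq P\beta\,g_v(Z)$, and summing over $v$ finishes the proof. \hfill$\square$

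\end{document}
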